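\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\RN}{\mathrm{RN}}
\newcommand{\ufp}{\mathrm{ufp}}
\newcommand{\ulp}{\mathrm{ulp}}
\newcommand{\uls}{\mathrm{uls}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_p}

\title{A note on branch-free renormalization with a near-linear number of 2Sum operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many 2Sum operations are needed to renormalize a floating-point expansion when no comparison or branch is allowed. For binary arithmetic with precision $p\geq4$, rounding to nearest with ties to even, and an unlimited exponent range, we give a network of $O(n\log^2 n\log\log n)$ 2Sum operations and depth $O(n)$ that turns any $n$ floating-point numbers into a $\mathcal P$-nonoverlapping expansion of their exact sum, with all zeros at the end. The network does not depend on $p$. The earlier networks known to us for general $n$, such as MultiVecSum, have quadratic size. We also show that size $\log_2 n!$ and depth $n-1$ are necessary. The upper bounds are asymptotic, and their constants are large.
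\end{abstract}

\section{Introduction}
A floating-point expansion (FPE) stores a high-precision number as a list of machine numbers whose sum is never evaluated. An arithmetic operation on FPEs, for example in the QD library \cite{HLB}, first produces a list whose terms may overlap, cancel or vanish. Renormalization rewrites this list so that each term lies below the last place of the preceding one, and moves the zeros to the end.

This is cheap when tests are allowed. For ordered inputs with limited overlap, VecSum followed by VecSumErrBranch takes linear time \cite{BJMP,Popescu}, but it tests every rounding error for zero. Arbitrary inputs can be handled by repeated merging, with $O(n\log n)$ operations and comparisons \cite{Priest,Shewchuk}. Yang \cite{Yang} recently showed that, for suitable F-nonoverlapping inputs of length $n\leq p$, the tests can be replaced by further passes of VecSum. The resulting algorithm, MultiVecSum, uses only 2Sum, and uses it $n(n-1)/2$ times to produce all $n$ terms. Yang also remarks that merging can be done by a sorting network if the processor can order two operands by magnitude. Since 2Sum itself orders operands that are far apart, one may ask: \emph{is the quadratic cost of MultiVecSum unavoidable when 2Sum is the only operation?}

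The cost is unavoidable if 2Sum is applied only to neighboring terms, as in VecSum. In general it is not. In binary arithmetic with $p\geq4$, ties-to-even rounding and an unlimited exponent range, a fixed network of size $O(n\log^2n\log\log n)$ and depth $O(n)$ renormalizes all $n$ terms of an arbitrary input without error (Theorem \ref{thm:main}). The depth is optimal up to a constant factor, and the size up to a factor $O(\log n\log\log n)$ (Theorem \ref{thm:lower}). To our knowledge, this is the first subquadratic 2Sum network for complete renormalization. The result concerns growth in $n$ and gives no speedup at the lengths used in current libraries.

\section{Notation and Preliminaries}
Let $\F$ be the set of radix-$2$ floating-point (FP) numbers of precision $p\geq4$, with no bound on the exponent. We write $\RN$ for rounding to nearest with ties to even, and put $\uu=2^{-p}$ and $\beta=2^p$. For a nonzero $x\in\F$ with exponent $e_x$, let $\ufp(x)=2^{e_x}$ and $\ulp(x)=2\uu\cdot\ufp(x)$, and let $\uls(x)$ be the largest power of two of which $x$ is an integer multiple. Zero has exponent $-\infty$, and $\ufp(0)=\ulp(0)=0$, $\uls(0)=+\infty$.

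The 2Sum algorithm \cite[\S4.2.2]{Knuth} maps $(a,b)$ to the FP numbers $s=\RN(a+b)$ and $t=a+b-s$, using six additions or subtractions. We use two standard facts without further comment (see, e.g., \cite{Yang}). First,
\[
|t|\leq\min\left(|a|,\ |b|,\ \tfrac12\ulp(s)\right).
\]
Second, if $a$ and $b$ are multiples of $2^k$, then so are $s$ and $t$.

\begin{definition}
An FPE $\{x_i\}_{i=0}^{n-1}$ has one of the following properties if the stated inequality holds for all nonzero terms $x_i,x_j$ with $i<j$:
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
$\mathcal P$-nonoverlapping: & $|x_j|<\ulp(x_i)$; & ulp-nonoverlapping: & $|x_j|\leq\ulp(x_i)$;\\[2pt]
nonadjacent: & $|x_j|<\frac12\uls(x_i)$; & F-nonoverlapping: & $|x_j|\leq\frac12\uls(x_i)$.
\end{tabular}
\end{center}
\end{definition}

\begin{definition}[2Sum network]
A 2Sum network acts on wires holding FP numbers $v_0,\dots,v_{n-1}$. A gate $(i,j)$, $i\neq j$, performs $(v_i,v_j)\leftarrow\mathrm{2Sum}(v_i,v_j)$. A layer is a set of gates on disjoint wires. A network is a fixed sequence of layers, after which the wires are read in a fixed order. Its size is the number of gates and its depth is the number of layers.
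\end{definition}

These are essentially the floating-point accumulation networks of Zhang and Aiken \cite{ZA1}, who found and verified small networks for expansions of two to four terms \cite{ZA1,ZA2}. They point out the resemblance to sorting networks, and also the main difference: a gate changes the values it orders. Kouya \cite{Kouya} gives a short branch-free renormalization scheme whose nonoverlapping property is checked experimentally for up to four terms. Goodrich and Eldawy \cite{GE} sum FP numbers exactly in parallel with $O(n\log n)$ work, but their algorithm reads exponents and follows pointers.

If each gate $(i,j)$ instead puts the maximum on wire $i$ and the minimum on wire $j$, we obtain a comparator network. Conversely, every comparator network can be run as a 2Sum network. We use the theorem of Ajtai, Koml\'os and Szemer\'edi (AKS) \cite{AKS}: on $m$ wires there is a comparator network of depth $O(\log m)$ that sorts every input. Sorting is always into decreasing order.

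The basic 2Sum network is VecSum \cite{ORO,Priest}.

\begin{algorithm}[H]
\small
\caption{VecSum$(x_0,\dots,x_{m-1})$}\label{algo:vecsum}
\begin{algorithmic}[1]
\STATE $t_{m-1}\leftarrow x_{m-1}$
\FOR{$i=m-2,\dots,0$}
\STATE $(t_i,y_{i+1})\leftarrow\mathrm{2Sum}(x_i,t_{i+1})$
\ENDFOR
\RETURN $y_0=t_0,\ y_1,\dots,y_{m-1}$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{algo:slow} combines two known procedures. Its first loop is the repeated Grow-Expansion of Shewchuk \cite{Shewchuk}, which is also the first part of RenormalizeRandom \cite{Popescu,Yang}. Its second loop is MultiVecSum \cite{Yang}. The notation $x[i:j]$ includes both endpoints.

\begin{algorithm}[H]
\small
\caption{SlowRenormalize$(x_0,\dots,x_{m-1})$}\label{algo:slow}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,m-1$}
\STATE $x[0:j]\leftarrow\mathrm{VecSum}(x[0:j])$
\ENDFOR
\FOR{$j=0,\dots,m-2$}
\STATE $x[j:m-1]\leftarrow\mathrm{VecSum}(x[j:m-1])$
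\ENDFOR
\RETURN $x_0,\dots,x_{m-1}$
\end{algorithmic}
\end{algorithm}

\section{Review of the MultiVecSum Algorithm}
We will apply Algorithm \ref{algo:slow} to blocks that may have more than $p$ terms, so we first analyze it without a restriction on the length. We then prove the lower bounds.

\begin{lemma}\label{lem:tails}
Let $z_0,\dots,z_{n-1}\in\F$ and $R_i=z_i+\dots+z_{n-1}$, with $R_n=0$. Suppose that $|R_{i+1}|\leq\frac78\ulp(z_i)$ for all $i<n$. Then $|R_i|\geq\frac{57}{64}|z_i|$, the FPE $\{z_i\}$ is $\mathcal P$-nonoverlapping with zeros only at the end, and $|R_k|\leq2\uu^k|R_0|$ for $1\leq k\leq n$.
\end{lemma}
\begin{proof}
Since $\uu\leq\frac1{16}$, we have $|R_i|\geq(1-\frac74\uu)|z_i|\geq\frac{57}{64}|z_i|$. Hence $|z_{i+1}|\leq\frac{64}{57}|R_{i+1}|\leq\frac{56}{57}\ulp(z_i)$, which proves the second claim. It follows that $\ufp(z_{i+1})\leq\uu\cdot\ufp(z_i)$, and so
\[
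|R_k|\leq\tfrac74\uu\cdot\ufp(z_{k-1})\leq\tfrac74\uu^k|z_0|\leq\tfrac{112}{57}\uu^k|R_0|.\qedhere
\]
\end{proof}

The first part of the next lemma is due to Shewchuk \cite{Shewchuk}. The second is a variant of the estimates of the leading term in \cite{Shewchuk,Yang}.

\begin{lemma}\label{lem:vecsum}
Let $\{y_i\}\leftarrow\mathrm{VecSum}(x_0,\dots,x_{m-1})$.
\begin{enumerate}
\item If $(x_0,\dots,x_{m-2})$ is nonadjacent, then so is $(y_0,\dots,y_{m-1})$.
\item If $(x_0,\dots,x_{m-1})$ is nonadjacent, then $|y_1+\dots+y_{m-1}|\leq\frac34\ulp(y_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $y_{i+1}\neq0$. Either $|y_{i+1}|<\frac12\ulp(t_i)$, or $|y_{i+1}|=\frac12\ulp(t_i)$ and a tie was broken, in which case $\uls(t_i)\geq2\,\ulp(t_i)$. In both cases $|y_{i+1}|<\frac12\uls(t_i)$. Also, $|y_{i+1}|\leq|x_i|<\frac12\uls(x_l)$ for $l<i$. The terms $y_0,\dots,y_i$ are computed by 2Sum from $t_i,x_{i-1},\dots,x_0$, so they are multiples of the least uls of these numbers. Thus $|y_{i+1}|<\frac12\uls(y_l)$ for $l\leq i$.

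2. Put $t_m=0$. We show by descending induction that $|t_{i+1}|\leq\frac12\uls(x_i)$ whenever $x_i\neq0$. This is clear if all later terms vanish. Otherwise let $x_j$ be the next nonzero term, so that $t_{i+1}=t_j$. The numbers $|x_j|<\frac12\uls(x_i)$ are both multiples of $\uls(x_j)$. Hence $|x_j+t_{j+1}|\leq|x_j|+\uls(x_j)\leq\frac12\uls(x_i)$, and rounding preserves this bound.

Consequently $|t_{i+1}|\leq\frac12|x_i|\leq|t_i|$ if $x_i\neq0$, while $t_i=t_{i+1}$ if $x_i=0$. Therefore $|t_i|\leq|y_0|$ for all $i$. If $y_1,\dots,y_{m-1}$ all vanish, we are done. Otherwise let $y_l$ be the first nonzero one. Then $|y_l|\leq\frac12\ulp(t_{l-1})\leq\frac12\ulp(y_0)$. By part 1, the nonzero bits of the later terms occupy distinct positions of weight at most $\frac14\uls(y_l)$. Their magnitudes thus add up to less than $\frac12|y_l|$.
\end{proof}

\begin{lemma}\label{lem:slow}
Algorithm \ref{algo:slow} is a 2Sum network of size $m(m-1)$ and depth at most $4m$. For every input, its output $\{z_i\}$ satisfies $|z_{i+1}+\dots+z_{m-1}|\leq\frac34\ulp(z_i)$ for all $i$.
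\end{lemma}
\begin{proof}
By part 1 of Lemma \ref{lem:vecsum}, the first loop produces a nonadjacent FPE, and every pass of the second loop receives a nonadjacent input. Part 2 gives the inequality for $z_j$ after pass $j$, and later passes preserve $z_j$ and the sum of the terms after it. For the depth, place gate $(i,i+1)$ of pass $j$ in layer $2j-i$ in the first loop, and in layer $3m+2j-i$ in the second. This respects the order of any two gates that share a wire.
\end{proof}

The following lower bounds already hold for the kind of input that MultiVecSum accepts.

\begin{theorem}\label{thm:lower}
Fix $p\geq4$. Suppose that a 2Sum network on $n$ wires maps every F-nonoverlapping input with nonnegative terms to a ulp-nonoverlapping output with zeros only at the end.
\begin{enumerate}
\item Its size is at least $\log_2n!$.
\item If all gates have the form $(i,i+1)$ and the wires are read in their natural order, its size is at least $n(n-1)/2$.
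\item Its depth is at least $n-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $x_i=b_i2^{-i(p+2)}$ with $b_i\in\{0,1\}$. Every gate returns the maximum and the minimum of its operands, so it acts as a comparator on the bits that indicate nonzero values. The corresponding comparator network therefore sorts all $0$--$1$ inputs, and hence all inputs \cite[\S5.3.4]{Knuth}. Different permutations require different patterns of exchanges, which proves part 1. An exchange of neighbors removes only one inversion, which proves part 2.

For part 3, put $\varepsilon=2\uu$. For $0\leq j<n$, consider the following set of $n$ FP numbers:
\[
A_j=\{\varepsilon^{2i}(1+\varepsilon):0\leq i<j\}\ \cup\ \{\varepsilon^{2j}\}\ \cup\ \{\varepsilon^{2i-1}(1+\varepsilon):j<i<n\}.
\]
Listed in decreasing order, $A_0$ is F-nonoverlapping, and we take it as the input. For $j<n-1$,
\[
\mathrm{2Sum}\left(\varepsilon^{2j},\ \varepsilon^{2j+1}(1+\varepsilon)\right)=\left(\varepsilon^{2j}(1+\varepsilon),\ \varepsilon^{2j+2}\right),
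\]
so a gate on this pair changes $A_j$ into $A_{j+1}$. Every other pair $a>b$ in $A_j$ satisfies $b\leq\varepsilon^2(1+\varepsilon)\ufp(a)<\frac12\ulp(a)$, so a gate can only reorder it. Thus each layer increases $j$ by at most one. For $j<n-1$, no ordering of $A_j$ is ulp-nonoverlapping, because $\varepsilon^{2j+1}(1+\varepsilon)>\ulp(\varepsilon^{2j})$.
\end{proof}

In particular, running a sorting network of depth $o(n)$ as a 2Sum network does not renormalize. A change in the first term may have to pass through all the other terms, one after another.

\section{A Near-Linear Renormalization Algorithm}

\begin{theorem}\label{thm:main}
There are 2Sum networks on $n$ wires, of size $O(n\log^2n\log\log n)$ and depth $O(n)$, with the following property. For every $p\geq4$ and all $x_0,\dots,x_{n-1}\in\F$, with ties-to-even rounding and an unlimited exponent range, the output $\{z_i\}_{i=0}^{n-1}$ is $\mathcal P$-nonoverlapping, has zeros only at the end, and has the same sum $S$ as the input. Moreover,
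\begin{equation}\label{eq:trunc}
|S-(z_0+\dots+z_{k-1})|\leq2\uu^k|S|\qquad(1\leq k\leq n).
\end{equation}
The networks and the implied constants do not depend on $p$.
\end{theorem}

The main step is a network that moves enough of the sum into the first half of its $m$ wires to supply the next $m/256$ output terms (Lemma \ref{lem:condense}). It sorts the values approximately and renormalizes short blocks. Sorting can go wrong when a gate produces a zero, but each such event frees a wire. Hence either many wires are freed during the sorting, or the sorting mostly succeeds and the blocks free them. We prove this in several lemmas, and then return to the theorem.

To follow values through a network, place a \emph{token} on each wire. At a gate, the token of the operand of larger magnitude moves to the rounded sum, and the other token moves to the error. Ties are resolved arbitrarily.

\begin{lemma}\label{lem:token}
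At a gate, the exponent of a token increases by at most $1$. It decreases by at most $p$, unless the new value is zero. A token of value zero keeps that value.
\end{lemma}
\begin{proof}
Let $|a|\geq|b|$ and $(s,t)=\mathrm{2Sum}(a,b)$. If $b=0$, nothing changes. Otherwise $|s|\leq2|a|$ and $|t|\leq|b|$, and both $s$ and $t$ are multiples of $\ulp(b)$. Thus $t\neq0$ implies $e_t\geq e_b-p+1$. If $|b|<\frac12|a|$, then $|s|\geq\frac12|a|$. If $|b|\geq\frac12|a|$ and $s\neq0$, then $|s|\geq\ulp(b)\geq2^{e_a-p}$.
\end{proof}

Suppose that each token carries a bit which, at any fixed time, is a nondecreasing function of its magnitude. A layer of gates moves these bits exactly as a layer of comparators does. Some bits may then flip, because the values and the time have changed. The next lemma bounds the effect of the flips.

\begin{lemma}\label{lem:flips}
Run a comparator network twice on the same $0$--$1$ input. In the second run, allow $f_+$ flips from $0$ to $1$ and $f_-$ flips from $1$ to $0$, before, between or after the layers. Then at most $f_+$ outputs are larger in the second run than in the first, and at most $f_-$ are smaller.
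\end{lemma}
\begin{proof}
Suppose that the two wires of a comparator carry $k_1$ ones in the first run and $k_2$ ones in the second. After the comparator, the second run is larger on exactly $\max(k_2-k_1,0)$ of these wires. Before it, this held on at least as many. So the number of wires on which the second run is larger increases only at a flip from $0$ to $1$, and then by at most one. The other claim is symmetric.
\end{proof}

Call a comparator network on $q$ wires an \emph{$\eta$-splitter} if, on every $0$--$1$ input with exactly $q/2$ ones, at most $\eta q$ ones end in the second half. Equivalently, at most $\eta q$ zeros end in the first half. The following construction is the column-sorting and row-scrambling step from Chv\'atal's account of the AKS network \cite{Chvatal}.

\begin{lemma}\label{lem:splitter}
For all powers of two $q,g\geq2$, there is a $g^{-1/3}$-splitter on $q$ wires of depth $O(\log g)$.
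\end{lemma}
\begin{proof}
If $q\leq g$, use an AKS network. Otherwise put $\eta=g^{-1/3}$ and arrange the wires in $g$ rows and $q/g$ columns. Sort each column with an AKS network, rename the wires within each row by independent uniformly random permutations, and sort each column again. The top $g/2$ rows form the first half.

Fix a column-sorted matrix with $q/2$ ones and a set $J$ of columns. Let $Y_J$ be the number of ones in these columns after the renaming; its mean is $|J|g/2$. By Hoeffding \cite{Hoeffding}, the sum $Y$ of $k$ draws without replacement from a $0$--$1$ population satisfies $\mathbb E\,e^{\xi(Y-\mathbb EY)}\leq e^{\xi^2k/8}$ for $\xi>0$. Multiplying over the rows and applying Markov's inequality with $\xi=4\eta$ gives
\[
\Pr\left(Y_J-|J|g/2>\eta q\right)\leq e^{-2\eta^2q}=e^{-2g^{1/3}q/g}.
\]
There are at most $(2g+2)^{q/g}$ choices of the matrix and of $J$, and $\ln(2g+2)<2g^{1/3}$. Hence some fixed renaming avoids all these events. The number of ones that end in the second half equals $Y_J-|J|g/2$, where $J$ is the set of columns with more than $g/2$ ones.
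\end{proof}

We also need to measure how many FP numbers it takes to write a real number.

\begin{definition}[Level and weight]
The level of a nonzero $x\in\F$ is $\ell(x)=\lfloor e_x/p\rfloor$. For $S\in\mathbb R$ and $c,h\in\Z$, put
\[
\mu_c(S)=\min\left(1,\ \beta^{-c}\,\dist(S,\beta^{c+1}\Z)\right),\qquad W_h(S)=\sum_{c\geq h}\mu_c(S).
\]
\end{definition}

Note that $|x|<\beta^{\ell(x)+1}$ and that $x$ is a multiple of $\beta^{\ell(x)-1}$. The weight $W_h(S)$ is a subadditive substitute for the number of nonzero signed radix-$\beta$ digits of $S$ in positions $h$ and above. Digits on such a fixed grid are what the sparse accumulators of \cite{GE} store. Here the grid appears only in the analysis.

\begin{lemma}\label{lem:weight}
The following hold for all $a,c,h\in\Z$.
\begin{enumerate}
\item $\mu_c(S\pm S')\leq\mu_c(S)+\mu_c(S')$, and $\mu_c(S)=0$ if $S\in\beta^{c+1}\Z$.
\item If $|S|\leq\beta^a$, then $W_h(S)\leq\max(a-h,0)+2$.
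\item $W_h(x)\leq4$ for every $x\in\F$.
\item If the input of Algorithm \ref{algo:slow} has sum $S$, then at most $4W_h(S)$ of its nonzero outputs have level at least $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from the triangle inequality. Part 2 follows from $\mu_c(S)\leq\min(1,\beta^{a-c})$. For $x\neq0$, we have $\mu_c(x)=0$ when $c\leq\ell(x)-2$, so $W_h(x)\leq W_{\ell(x)-1}(x)\leq4$ by part 2.

For part 4, let $z_i$ be a nonzero output, let $\varphi=\ufp(z_i)$, and let $R_i$ be the sum of $z_i$ and the later outputs. Lemmas \ref{lem:tails} and \ref{lem:slow} give $\frac12\varphi\leq|R_i|<2\varphi$. If $i>0$, the earlier outputs are multiples of $\ulp(z_{i-1})\geq2\varphi$. There are two cases.
\begin{itemize}
\item $i=0$ or $\ulp(z_{i-1})\geq4\varphi$. Then $S-R_i\in4\varphi\Z$.
\item $\ulp(z_{i-1})=2\varphi$. Then $S-R_i\in2\varphi\Z$, and $|R_i|\leq\frac32\varphi$ by Lemma \ref{lem:slow}.
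\end{itemize}
In both cases $\dist(S,4\varphi\Z)\geq\frac12\varphi$. Define $c$ by $\beta^c<4\varphi\leq\beta^{c+1}$. Then $c\geq\ell(z_i)$ and $\dist(S,\beta^{c+1}\Z)\geq\frac12\varphi\geq\frac14\beta^c$, so $\mu_c(S)\geq\frac14$. The exponents of different nonzero outputs differ by at least $p$, so they give different values of $c$.
\end{proof}

We can now define the main building block. Let $m=2^L$ and $\eta=1/(1024L)$. Apply Lemma \ref{lem:splitter} with $g$ the least power of two that is at least $\eta^{-3}$. For every power of two $q\geq2$, this gives an $\eta$-splitter on $q$ wires. After adding empty layers, these splitters have a common depth $d=O(\log L)$. Put $D=dL$, and let $B$ be the least power of two with $B\geq320D$. All comparator networks in Algorithm \ref{algo:condense} are run as 2Sum networks.

\begin{algorithm}[H]
\small
\caption{Condense$(v_0,\dots,v_{m-1})$}\label{algo:condense}
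\begin{algorithmic}[1]
\FOR{round $=1,\dots,256$}
\FOR{$q=m,\ m/2,\ \dots,\ 2B$}
\STATE cut the wires into consecutive groups of $q$, and apply an $\eta$-splitter to each group
\ENDFOR
\STATE cut the wires into consecutive blocks of $B$, and apply SlowRenormalize to each block
\ENDFOR
\STATE apply an AKS network to all $m$ wires
\end{algorithmic}
\end{algorithm}

This network has depth $T=O(D)=O(\log m\log\log m)$, and hence size $O(m\log m\log\log m)$. Fix a power of two $m_0\geq512$ such that every power of two $m\geq m_0$ satisfies
\begin{equation}\label{eq:m0}
2B\leq m\qquad\text{and}\qquad m2^T\leq2^{m/256}.
\end{equation}
None of these choices involves $p$. From now on $m\geq m_0$, so that $D\geq9$ and $m\leq\beta^D$.

Fix $h\in\Z$. After $\tau$ layers of Algorithm \ref{algo:condense}, call a token of exponent $e$ \emph{live} if $e-\tau\geq ph$, and \emph{dead} otherwise. The \emph{key} of a live token is $e-\tau$, and that of a dead token is $-\infty$. At a fixed time, the key is a nondecreasing function of the magnitude. By Lemma \ref{lem:token}, a key never increases, so dead tokens stay dead. In one layer a key decreases by at most $p+1$, unless the token dies.

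\begin{lemma}\label{lem:round}
Suppose that the sum $S$ of the $m$ inputs satisfies $W_h(S)\leq m/32$. If at most $m/512$ tokens die during a round of Algorithm \ref{algo:condense}, then at most $m/2$ tokens are live at the end of that round.
\end{lemma}
\begin{proof}
\emph{Step 1: the splitters nearly sort the tokens.} Consider one splitter, on $q$ wires, in which $f$ tokens die. At its input, mark $q/2$ tokens of largest magnitude, and let $\theta$ be the least key of a marked token. We apply Lemma \ref{lem:flips} twice, with the marks as the input of the first run.
\begin{itemize}
\item Give a token the bit $1$ if its key exceeds $\theta$. Initially only marked tokens have this bit, and keys never increase. Thus $f_+=0$, and at most $\eta q$ tokens end in the second half with key greater than $\theta$.
\item If $\theta$ is finite, give a token the bit $1$ after $i$ layers of the splitter if its key is at least $\theta-(p+1)i$. Initially all marked tokens have this bit, and a token loses it only by dying. Thus $f_-\leq f$, and at most $\eta q+f$ tokens end in the first half with key less than $\theta-(p+1)d$.
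\end{itemize}
Call a token \emph{exceptional} if it is counted in one of these two ways at some splitter of the round. The inner loop has at most $L$ iterations, so the number $X$ of exceptional tokens satisfies
\begin{equation}\label{eq:X}
X\leq2\eta mL+\frac m{512}=\frac m{256}.
\end{equation}

Let $\tau$ be the time at which the splitters of the round finish. Below, values and blocks refer to this time. Call a token \emph{regular} if it is live and not exceptional. Let $x$ and $x'$ be regular, with $x$ in an earlier block than $x'$. Some splitter sent $x$ to its first half and $x'$ to its second half. Its threshold $\theta$ is at least the key of $x'$, and hence is finite. At most $D$ layers have passed since that splitter began, so the key of $x$ is at least $\theta-(p+1)D$. Therefore $e_{x'}\leq e_x+(p+1)D\leq e_x+2pD$, which gives
\begin{equation}\label{eq:sorted}
\ell(x')\leq\ell(x)+2D.
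\end{equation}

\emph{Step 2: the weights of the blocks nearly add up.} Put $h'=h+\lfloor\tau/p\rfloor$ and $W=W_{h'}$. Let $P_j$ be the sum of the regular tokens in block $j$, and let $P=\sum_jP_j$. Suppose that block $j$ contains regular tokens, and let $\lambda$ and $\Lambda$ be their least and greatest levels. Define the possibly empty set
\[
I_j=\{c\in\Z:\ \lambda+3D+1\leq c\leq\Lambda-2D-2\}.
\]
By \eqref{eq:sorted}, the corresponding set of any later block contains only integers $c\leq\lambda-2$. The sets $I_j$ are therefore disjoint.

Write $P=E+P_j+Q$, where $E$ comes from the earlier blocks and $Q$ from the later ones. By \eqref{eq:sorted}, $E$ is a multiple of $\beta^{\Lambda-2D-1}$, and $|Q|\leq m\beta^{\lambda+2D+1}\leq\beta^{\lambda+3D+1}$. Lemma \ref{lem:weight} now gives
\[
\mu_c(P_j)\leq\mu_c(P)+\mu_c(Q)\quad(c\in I_j),\qquad \sum_{c\in I_j}\mu_c(Q)\leq2.
\]
Next, $P_j$ is a multiple of $\beta^{\lambda-1}$ and $|P_j|\leq\beta^{\Lambda+D+1}$. So the indices $c\leq\lambda-2$ contribute nothing to $W(P_j)$, and the indices $c\geq\Lambda+D+1$ contribute at most $2$. The remaining indices outside $I_j$ lie in $[\lambda-1,\lambda+3D]\cup[\Lambda-2D-1,\Lambda+D]$, and there are at most $6D+4$ of them. A block with no regular token has $P_j=0$. Summing over the blocks, we obtain
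\begin{equation}\label{eq:local}
\sum_jW(P_j)\leq W(P)+\frac mB(6D+8).
\end{equation}

\emph{Step 3: counting the live tokens.} A dead token has magnitude less than $2^{ph+\tau}\leq\beta^{h'+1}$. Any sum of dead tokens thus has magnitude at most $\beta^{h'+D+1}$, and weight at most $D+3$. Each exceptional token has weight at most $4$. If $S_j$ is the sum of all tokens in block $j$, it follows that
\[
\sum_jW(S_j)\leq\sum_jW(P_j)+4X+\frac mB(D+3),\qquad W(P)\leq W(S)+4X+D+3.
\]
Combining these with \eqref{eq:X}, \eqref{eq:local}, $W(S)\leq W_h(S)$ and $8D+14\leq10D\leq B/32$, we get
\[
\sum_jW(S_j)\leq W(S)+8X+\frac mB(8D+14)\leq\frac{3m}{32}.
\]
A token that is live at the end of the round has exponent at least $ph+\tau$, and hence level at least $h'$. By part 4 of Lemma \ref{lem:weight}, there are at most $4\sum_jW(S_j)\leq3m/8$ such tokens.
\end{proof}

\begin{lemma}\label{lem:condense}
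Let $m\geq m_0$ be a power of two and let $k=m/256$. If the input of Algorithm \ref{algo:condense} has sum $S$, then its output satisfies
\[
\sum_{i=m/2}^{m-1}|v_i|\leq\uu^k\,|S-w_1-\dots-w_k|\qquad\text{for all }w_1,\dots,w_k\in\F.
\]
\end{lemma}
\begin{proof}
Take any $h$ with $W_h(S)\leq m/32$. Either Lemma \ref{lem:round} applies to some round, or more than $m/2$ tokens die in the $256$ rounds. In both cases at most $m/2$ tokens are live when the AKS network starts. Apply Lemma \ref{lem:flips} to the bit that indicates a live token. Since $f_+=0$, the second half of the output contains only dead tokens. By \eqref{eq:m0},
\begin{equation}\label{eq:dead}
\sum_{i=m/2}^{m-1}|v_i|\leq m2^T\beta^h\leq\beta^{h+k}.
\end{equation}

Let $\rho=|S-w_1-\dots-w_k|$. If $\rho=0$, then $W_h(S)\leq4k\leq m/32$ for every $h$, and we let $h\to-\infty$ in \eqref{eq:dead}. Otherwise choose $a\in\Z$ with $\beta^{a-1}<\rho\leq\beta^a$, and put $h=a-1-2k$. Lemma \ref{lem:weight} gives $W_h(S)\leq4k+(2k+3)\leq8k=m/32$. Hence \eqref{eq:dead} applies, and $\beta^{h+k}=\uu^k\beta^{a-1}<\uu^k\rho$.
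\end{proof}

The numbers $w_i$ are arbitrary. Thus the second half of the wires remains negligible while up to $k$ terms are removed from the first half, however large the gaps between those terms are. This allows a schedule like that of the oblivious simulation of Pippenger and Fischer \cite{PF}: a prefix of $m$ wires is revisited only once in every $\Theta(m)$ output steps.

\begin{algorithm}[H]
\small
\caption{Emit$(m)$, acting on $v_0,\dots,v_{m-1}$}\label{algo:emit}
\begin{algorithmic}[1]
\IF{$m=m_0$}
\STATE $v[0:m-1]\leftarrow\text{SlowRenormalize}(v[0:m-1])$
\STATE append $v_0$ to the output, and set $v_0\leftarrow0$
\ELSE
\FOR{$j=1,2$}
\STATE $v[0:m-1]\leftarrow\text{Condense}(v[0:m-1])$
\STATE Emit$(m/2)$
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A call Emit$(m)$ outputs $m/m_0$ terms. Let $M$ be the least power of two with $M\geq m_0n$. Pad the input with zeros to length $M$, run Emit$(M)$, and stop after $n$ outputs $z_0,\dots,z_{n-1}$. Put $R_i=S-z_0-\dots-z_{i-1}$.

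\emph{Accuracy of each term.} Consider the moment just before $z_i$ is removed from $v_0$, and let $\sigma_m$ be the sum of the first $m$ wires. Then $\sigma_M=R_i$. Let $m\in\{2m_0,4m_0,\dots,M\}$. Since the last call of Condense on $m$ wires, the wires $v_{m/2},\dots,v_{m-1}$ have not changed, and fewer than $m/256$ terms have been output. We apply Lemma \ref{lem:condense} with these terms, completed by zeros, as the numbers $w_1,\dots,w_k$. This gives
\[
|\sigma_m-\sigma_{m/2}|\leq\uu^{m/256}|\sigma_m|.
\]
The exponents $m/256$ are distinct powers of two, each at least $4$, and $\prod_{j\geq0}(1+\uu^{4\cdot2^j})=(1-\uu^4)^{-1}$. Hence $r=\sigma_{m_0}$ satisfies $|R_i-r|\leq2\uu^4|R_i|$, and so $|R_i-r|\leq3\uu^4|r|$. By Lemma \ref{lem:slow}, $|r-z_i|\leq\frac34\ulp(z_i)$, which also implies $|r|\leq\ulp(z_i)/\uu$. Therefore
\begin{equation}\label{eq:step}
|R_{i+1}|=|R_i-z_i|\leq\left(\tfrac34+3\uu^3\right)\ulp(z_i)\leq\tfrac78\ulp(z_i).
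\end{equation}

\emph{Exactness.} By \eqref{eq:step}, $z_i=0$ implies $R_{i+1}=0$, and $R_i=0$ implies $z_i=0$. So if some output is zero, then $R_n=0$. Suppose instead that all $n$ outputs are nonzero. A gate never increases the number of nonzero values, so only zeros remain on the wires, and again $R_n=0$. Lemma \ref{lem:tails} now gives all the stated properties of the output.

\emph{Removing the padding.} Regard each assignment $v_0\leftarrow0$ as bringing in a new wire that holds the constant zero. A gate with a constant zero operand moves its other operand to the sum wire and leaves a constant zero on the error wire. Such a gate can be deleted by renaming wires. Doing this in order leaves a network on $n$ wires, in which each $z_i$ is either one of these wires or the constant zero. On the input $x_i=2^{-i(p+2)}$ the gates only permute values, so exactness forces all $n$ outputs to be nonzero. The outputs are therefore exactly the $n$ wires, in a fixed order.

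\emph{Cost.} The size $G(m)$ and the depth $H(m)$ of Emit$(m)$ satisfy
\[
G(m)\leq2G(m/2)+O(m\log m\log\log m),\qquad H(m)\leq2H(m/2)+O(\log m\log\log m).
\]
Thus $G(M)=O(M\log^2M\log\log M)$ and $H(M)=O(M)$, where $M<2m_0n$.
\end{proof}

\section{Some Remarks}

\subsection{Addition}
Apply Theorem \ref{thm:main} to the $2n$ terms of two FPEs and keep the first $n$ outputs. By \eqref{eq:trunc}, this adds them with relative error at most $2\uu^n$, whatever the cancellation, using $O(n\log^2n\log\log n)$ gates. For comparison, QDAdd uses $n(n+1)/2$ gates before its renormalization step, and the error bound for that part in \cite{Yang} is relative to $|x_0|+|y_0|$.

\subsection{An explicit network}
Lemma \ref{lem:splitter} is an existence proof. We may instead use Batcher's sorting network \cite{Batcher}, of depth $O(\log^2m)$, both for the splitters and for the last step of Algorithm \ref{algo:condense}. Then $D=O(\log^3m)$, and the proofs are unchanged once $m_0$ is chosen to satisfy \eqref{eq:m0}. This gives an explicit network with the same output guarantees, of size $O(n\log^4n)$ and depth $O(n)$.

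\subsection{Limitations}
The constant $m_0$ is large, and we have not tried to reduce it. In a format with a bounded exponent range, such as binary64, a $\mathcal P$-nonoverlapping FPE has a bounded number of nonzero terms, so the question studied here belongs to the unlimited-exponent model. We also do not claim the stronger condition $|z_{i+1}|\leq\frac12\ulp(z_i)$ used in \cite{HLB}.

\section{Conclusion}
For binary arithmetic with $p\geq4$, ties-to-even rounding and an unlimited exponent range, 2Sum alone renormalizes $n$ arbitrary terms in $O(n\log^2n\log\log n)$ operations. The least possible depth is $\Theta(n)$, and the same network attains this order. The exact order of the least possible size remains open: our lower bound is $\Omega(n\log n)$.

\end{document}
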